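\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}

\DeclareMathOperator{\dom}{dom}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of Robust Stability for\\ Infinite-dimensional Sampled-data Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper concerns sampled-data systems on Banach spaces with bounded input and feedback operators.
Wakaiki and Yamamoto proved that their exponential stability survives small Miyadera-Voigt perturbations of the generator and, if the semigroup is analytic, small relatively bounded perturbations.
We prove both theorems by one short argument.
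It shows that the mere existence of the perturbed semigroups, on a direct sum of copies of the state space, forces them to be close to the nominal one in operator norm on bounded time intervals.
\end{abstract}

\noindent\textbf{Key words.} Sampled-data systems, exponential stability, unbounded perturbations, direct sums

\section{Introduction}
The subject of this paper is the effect of an unbounded modeling error on a stable sampled-data feedback loop.
For infinite-dimensional plants, there is an extensive literature on stabilization by sampled-data feedback \cite{Rebarber1998, Logemann2013} and on robustness with respect to sampling \cite{Logemann2003, Wakaiki2023}.
Robustness with respect to unbounded perturbations of the generator was established by Wakaiki and Yamamoto \cite{WY}.
Our purpose is to give a simpler proof of their two main theorems.

Let $X$ and $U$ be Banach spaces, and let $A$ generate a strongly continuous semigroup $T(t)$ on $X$.
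Given bounded linear operators $B_0:U \to X$ and $F:X \to U$ and a sampling period $\tau>0$, we consider
\begin{subequations}
\label{eq:plant}
\begin{align}
&\dot x(t) = (A+D)x(t) + B_0u(t)\quad \forall t \geq 0;\qquad x(0) = x^0 \in X, \\
&u(k\tau+t) = Fx(k\tau)\qquad \forall t \in [0,\tau),~\forall k \in \mathbb{Z}_+.
\end{align}
\end{subequations}
The perturbation $D$ is a linear operator defined at least on $\dom(A)$, and $\dom(A+D) := \dom(A)$.
The case $D=0$ is the \emph{nominal} system.
Put $B := B_0F$.
If $A+D$ generates a strongly continuous semigroup $T_D(t)$, then the (mild) solution of \eqref{eq:plant} is
\begin{equation}
\label{eq:solution}
x(k\tau+t) = \Delta_D(t)\Delta_D(\tau)^k x^0,
\qquad
\Delta_D(t) := T_D(t) + \int_0^t T_D(s)B\,ds,
\end{equation}
for $t \in [0,\tau]$ and $k \in \mathbb{Z}_+$, the integral being taken in the strong sense.

\begin{definition}[Exponential stability]
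Let $\omega \in \mathbb{R}$.
We call the system \eqref{eq:plant} \emph{exponentially stable with decay rate greater than $\omega$} if $A+D$ generates a strongly continuous semigroup and, for some $M \geq 1$ and $\widetilde\omega > \omega$,
\begin{equation}
\label{eq:stability}
\|x(t)\| \leq Me^{-\widetilde\omega t}\|x^0\|\qquad \forall x^0 \in X,~\forall t \geq 0.
\end{equation}
\end{definition}

Write $X_1$ for $\dom(A)$ equipped with the graph norm $\|x\|_A := \|x\| + \|Ax\|$.
The first theorem concerns arbitrary semigroups and Miyadera-Voigt perturbations.

\begin{theorem}[{\cite[Theorem~1.2]{WY}}]
\label{thm:MV}
Let the nominal system be exponentially stable with decay rate greater than $\omega$, and let $t_0>0$.
Then there is $q \in (0,1)$ such that \eqref{eq:plant} is exponentially stable with decay rate greater than $\omega$ whenever $D:X_1 \to X$ is bounded and
\[
\int_0^{t_0} \|DT(s)x\|\,ds \leq q\|x\|\qquad \forall x \in \dom(A).
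\]
\end{theorem}

The second theorem concerns analytic semigroups and relatively bounded perturbations.

\begin{theorem}[{\cite[Theorem~1.3]{WY}}]
\label{thm:RB}
Let the nominal system be exponentially stable with decay rate greater than $\omega$, and let $T(t)$ be analytic.
Then there are $\alpha,\beta>0$ such that \eqref{eq:plant} is exponentially stable with decay rate greater than $\omega$ whenever $\dom(A) \subset \dom(D)$ and
\[
\|Dx\| \leq \alpha\|Ax\| + \beta\|x\|\qquad \forall x \in \dom(A).
\]
\end{theorem}

Both statements rest on the classical fact that $A+D$ is a generator for small $D$; without it, \eqref{eq:solution} has no meaning.
This fact, recalled in Theorem~\ref{thm:generation}, is the only result of perturbation theory used to prove them here.
It gives no bound on $T_D(t)$ and says nothing about the dependence on $D$.

The main task is to make $\|T_D(t)-T(t)\|$ small on $[0,\tau]$.
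In \cite{WY}, this is done by the variation of parameter formula and an induction over time intervals for Theorem~\ref{thm:MV}, and by resolvent estimates on time-dependent contours for Theorem~\ref{thm:RB}.
We replace both arguments by the following observation.
For $x^0 \in \dom(A)$ and $c>0$, the trajectory $v(t) := T_D(t)x^0$ and the \emph{amplified error} $w(t) := c\,[T_D(t)-T(t)]x^0$ satisfy
\begin{equation}
\label{eq:triangular}
\frac{d}{dt}\begin{bmatrix} v \\ w \end{bmatrix}
=
\left(
\begin{bmatrix} A & 0 \\ 0 & A \end{bmatrix}
+
\begin{bmatrix} D & 0 \\ cD & 0 \end{bmatrix}
\right)
\begin{bmatrix} v \\ w \end{bmatrix},
\qquad
\begin{bmatrix} v(0) \\ w(0) \end{bmatrix}
=
\begin{bmatrix} x^0 \\ 0 \end{bmatrix}.
\end{equation}
If $D$ is very small, then the second matrix is a small perturbation of the first even for a large gain $c$.
We run the systems \eqref{eq:triangular} for all small $D$ at once on a direct sum.
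They are then governed by a single semigroup, which is bounded on $[0,\tau]$.
Hence the amplified errors are uniformly bounded, and the true errors are of order $1/c$.

Section~2 contains two elementary facts and a discussion of earlier work.
In Section~3, we carry out the argument above and deduce Theorems~\ref{thm:MV} and \ref{thm:RB}.

\paragraph*{Notation and terminology}
We put $\mathbb{Z}_+ := \{0,1,2,\dots\}$.
The symbol $\mathcal{L}(X,Y)$ stands for the bounded linear operators from $X$ to $Y$, and $\mathcal{L}(X) := \mathcal{L}(X,X)$.
For any set $J$, the Banach space $\ell^1(J,X)$ consists of the families $y = (y_j)_{j \in J}$ in $X$ with $\|y\| := \sum_{j}\|y_j\| < \infty$.
Each such family has at most countably many nonzero entries.
The isometry $E_j:X \to \ell^1(J,X)$ puts its argument in the $j$th coordinate and zero elsewhere.
Scalars are complex whenever a semigroup is assumed to be analytic.

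\section{Preliminaries}
We first reduce stability to the closeness of semigroups.
The passage to discrete time is the usual one \cite{Rebarber1998, WY}, and a standard renorming makes it self-contained.

\begin{proposition}
\label{prop:reduction}
Let the nominal system be exponentially stable with decay rate greater than $\omega$.
Then there is $\epsilon>0$ such that the same is true of \eqref{eq:plant} whenever $A+D$ generates a strongly continuous semigroup with $\|T_D(t)-T(t)\| \leq \epsilon$ for all $t \in [0,\tau]$.
\end{proposition}

\begin{proof}
Let the nominal system satisfy \eqref{eq:stability}, and fix $\omega_1 \in (\omega,\widetilde\omega)$.
The norm
\[
|x| := \sup_{k \in \mathbb{Z}_+} e^{\widetilde\omega k\tau}\|\Delta_0(\tau)^kx\|
\]
satisfies $\|x\| \leq |x| \leq M\|x\|$ and $|\Delta_0(\tau)x| \leq e^{-\widetilde\omega\tau}|x|$.
Choose $\eta>0$ with $e^{-\widetilde\omega\tau} + M\eta \leq e^{-\omega_1\tau}$, and put $\epsilon := \eta/(1+\tau\|B\|)$.
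For $D$ as in the statement, $\|\Delta_D(t)-\Delta_0(t)\| \leq \eta$ on $[0,\tau]$.
Therefore
\[
|\Delta_D(\tau)x| \leq e^{-\omega_1\tau}|x|\quad \forall x \in X,
\qquad
\|\Delta_D(t)\| \leq K := Me^{|\widetilde\omega|\tau} + \eta \quad \forall t \in [0,\tau].
\]
By \eqref{eq:solution}, $\|x(k\tau+t)\| \leq KMe^{-\omega_1k\tau}\|x^0\|$ for $t \in [0,\tau]$ and $k \in \mathbb{Z}_+$.
This is \eqref{eq:stability} with the constants $KMe^{|\omega_1|\tau}$ and $\omega_1$.
\end{proof}

Next we record the routine properties of a direct sum of copies of $T(t)$.

\begin{lemma}
\label{lem:sum}
For any set $J$, the operators $\mathcal{T}(t)y := (T(t)y_j)_{j \in J}$ form a strongly continuous semigroup on $\mathcal{X} := \ell^1(J,X)$.
Its generator is $\mathcal{A}y = (Ay_j)_{j\in J}$, whose domain with the graph norm is $\mathcal{X}_1 = \ell^1(J,X_1)$.
If $T$ is analytic, then $\mathcal{T}$ is analytic of the same angle.
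\end{lemma}

\begin{proof}
Letting an operator act on every coordinate defines an isometric algebra homomorphism $\mathcal{L}(X) \to \mathcal{L}(\mathcal{X})$.
It preserves the semigroup law, norm bounds, and holomorphy.
Strong continuity follows by dominated convergence.
Taking Laplace transforms, we see that $(\lambda-\mathcal{A})^{-1}$ acts as $(\lambda-A)^{-1}$ on every coordinate for large $\lambda$.
Since $(\lambda-A)^{-1}$ is an isomorphism of $X$ onto $X_1$, this identifies $\mathcal{A}$ and its domain.
\end{proof}

The norm continuity of $T_D(t)$ in $D$, which Proposition~\ref{prop:reduction} calls for, has a long history.
Results for $t>0$ are in \cite[Theorems~13.5.8 and 13.7.3]{Hille1957} and \cite[Section~IX.2]{Kato}, and uniformity on $[0,\tau]$ is proved in \cite[Theorems~3.2 and 4.3]{WY}.
The shortest earlier arguments that we know use a different representation of $T_D(t)$ for each class of perturbations.
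For Miyadera-Voigt perturbations, a bound linear in $q$ follows quickly from the Dyson-Phillips series \cite{Voigt1977}.
For analytic semigroups, one inserts a Neumann series for the resolvent into a contour integral \cite{Kato}.
Thus what we claim as new is not the inequality of Theorem~\ref{thm:Lipschitz} below, but its derivation for both classes from existence alone.

The two devices in that derivation come from elsewhere.
Reading an amplified difference from the corner of a triangular matrix is how one proves that a locally bounded noncommutative function is continuous; see \cite{KVV} and \cite[Theorem~2.3]{Agler}.
Assembling many semigroups into one goes back to Kisy\'nski's proof of the Trotter-Kato theorem \cite{Kisynski}, and a related lifting is used in \cite[Section~3]{Glueck} to pass from strong to norm convergence.

\section{Direct sums and continuity of semigroups}
We treat two settings simultaneously.
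In each, $p(D) \in [0,\infty]$ measures the size of $D \in \mathcal{L}(X_1,X)$.
\begin{description}
\item[(MV)] The semigroup $T(t)$ is arbitrary, $t_0>0$ is fixed, and
\[
p(D) := \sup\left\{ \int_0^{t_0}\|DT(s)x\|\,ds : x \in \dom(A),~\|x\| \leq 1 \right\}.
\]
\item[(RB)] The semigroup $T(t)$ is analytic, and $p(D) := \|D\|_{\mathcal{L}(X_1,X)}$.
\end{description}

The following existence theorem is due to Miyadera \cite{Miyadera1966} and Voigt \cite{Voigt1977} in the setting (MV), and is found in \cite[Theorem~13.7.1]{Hille1957} in the setting (RB).

\begin{theorem}[Corollary~III.3.16 and Theorem~III.2.10 of \cite{Engel2000}]
\label{thm:generation}
Let $A$ be a generator on any Banach space $X$, in the setting {\rm (MV)} or {\rm (RB)}.
There is $\rho_0 \in (0,1)$ such that $A+D$, with domain $\dom(A)$, generates a strongly continuous semigroup for every $D \in \mathcal{L}(X_1,X)$ with $p(D) \leq \rho_0$.
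\end{theorem}

In both settings, there is a constant $\kappa$ such that
\begin{equation}
\label{eq:domination}
\|Dx\| \leq \kappa\, p(D)\|x\|_A\qquad \forall x \in \dom(A)
\end{equation}
whenever $p(D)<\infty$.
In (RB), take $\kappa=1$.
In (MV), where the inequality is also well known, let $x \in \dom(A^2)$ and $s \in [0,t_0]$.
From $Dx = DT(s)x - \int_0^s DT(r)Ax\,dr$ we get $\|Dx\| \leq \|DT(s)x\| + p(D)\|Ax\|$.
Averaging over $s$ and using the density of $\dom(A^2)$ in $X_1$, we obtain \eqref{eq:domination} with $\kappa = \max\{1,1/t_0\}$.

We now come to the main step.

\begin{theorem}
\label{thm:Lipschitz}
In the setting {\rm (MV)} or {\rm (RB)}, let $\tau>0$.
There are $\rho \in (0,1)$ and $L>0$ such that, for every $D \in \mathcal{L}(X_1,X)$ with $p(D) \leq \rho$, the operator $A+D$ generates a strongly continuous semigroup satisfying
\begin{equation}
\label{eq:Lipschitz}
\|T_D(t)-T(t)\| \leq L\,p(D)\qquad \forall t \in [0,\tau].
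\end{equation}
\end{theorem}

\begin{proof}
Take one copy of $X$ for each perturbation; that is, apply Lemma~\ref{lem:sum} with $J := \mathcal{L}(X_1,X)$.
Then $\mathcal{A}$ is in the same setting as $A$, and we use the letter $p$ for its perturbations as well.
Choose $\rho>0$ so that Theorem~\ref{thm:generation} holds with $\rho_0 = 2\rho$ for both $A$ and $\mathcal{A}$.
If $p(D)=0$, then $D=0$ by \eqref{eq:domination}, so it suffices to consider $D$ in
\[
P := \{D \in J : 0<p(D) \leq \rho\}.
\]
For $D \in P$, choose the gain $c_D := \rho/p(D)$, so that $(1+c_D)p(D) \leq 2\rho$.
Define
\[
\mathcal{D}y := \sum_{D \in P}(E_D + c_DE_0)Dy_D \qquad \forall y \in \mathcal{X}_1.
\]
The coordinate indexed by $0 \notin P$ will carry the amplified error.

By \eqref{eq:domination}, the series converges absolutely and
\[
\|\mathcal{D}y\| \leq \sum_{D \in P}(1+c_D)\|Dy_D\| \leq 2\rho\kappa\|y\|_{\mathcal{A}}.
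\]
Hence $\mathcal{D} \in \mathcal{L}(\mathcal{X}_1,\mathcal{X})$, and $p(\mathcal{D}) \leq 2\rho$ in the setting (RB).
The same bound holds in the setting (MV), because
\[
\int_0^{t_0}\|\mathcal{D}\mathcal{T}(s)y\|\,ds
\leq \sum_{D \in P}(1+c_D)\int_0^{t_0}\|DT(s)y_D\|\,ds
\leq 2\rho\|y\|\qquad \forall y \in \mathcal{X}_1.
\]
Thus $\mathcal{A}+\mathcal{D}$ generates a strongly continuous semigroup $\mathcal{S}(t)$.

Let $D \in P$ and $x \in \dom(A)$.
The functions $v(t) := T_D(t)x$ and $w(t) := c_D[T_D(t)-T(t)]x$ are continuously differentiable, take values in $\dom(A)$, and satisfy
\[
\dot v = Av + Dv,\qquad \dot w = Aw + c_DDv.
\]
In other words, $y := E_Dv + E_0w$ is a classical solution of $\dot y = (\mathcal{A}+\mathcal{D})y$ with $y(0) = E_Dx$.
Classical solutions are unique \cite[Proposition~II.6.2]{Engel2000}, so $y(t) = \mathcal{S}(t)E_Dx$.
Since $\dom(A)$ is dense in $X$, we conclude that
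\begin{equation}
\label{eq:identity}
\mathcal{S}(t)E_D = E_DT_D(t) + c_DE_0\,[T_D(t)-T(t)]\qquad \forall t \geq 0.
\end{equation}
The coordinate indexed by $0$ gives $c_D\|T_D(t)-T(t)\| \leq \|\mathcal{S}(t)\|$.
This is \eqref{eq:Lipschitz} with $L := \rho^{-1}\sup_{0 \leq t \leq \tau}\|\mathcal{S}(t)\| < \infty$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:MV} and \ref{thm:RB}]
Take $\epsilon$ from Proposition~\ref{prop:reduction} and $\rho,L$ from Theorem~\ref{thm:Lipschitz}, and put $q := \min\{\rho,\epsilon/L\} \in (0,1)$.
If $p(D) \leq q$, then \eqref{eq:plant} is exponentially stable with decay rate greater than $\omega$.
In the setting (MV), this is Theorem~\ref{thm:MV}.
In the setting (RB), it is Theorem~\ref{thm:RB} with $\alpha=\beta=q$, since the inequality assumed there says that $p(D|_{X_1}) \leq q$.
\end{proof}

\begin{remark}
The same proof gives the estimate for complex times in \cite[Theorem~4.3]{WY}, which is not needed above.
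Let $T$ be analytic of angle $\delta$, and let $0<\delta_1<\delta_2<\delta$ and $r>0$.
In the setting (RB), the number $\rho_0$ in Theorem~\ref{thm:generation} can be chosen so that the perturbed semigroups are analytic of angle $\delta_2$ \cite[Theorem~IX.2.4]{Kato}.
With this choice for $A$ and $\mathcal{A}$, the identity \eqref{eq:identity} extends by analytic continuation to $\Omega := \{z \neq 0 : |\arg z| \leq \delta_1,~|z| \leq r\}$, where $\mathcal{S}$ is bounded.
Hence $\|T_D(z)-T(z)\| \leq \rho^{-1}p(D)\sup_{\Omega}\|\mathcal{S}\|$ for $z \in \Omega$ and $p(D) \leq \rho$.
\end{remark}

\section{Concluding remarks}
We have derived the two robustness theorems of \cite{WY} from the single identity \eqref{eq:identity}.
Analyticity served only to guarantee that the perturbed operators are generators.
Series and contour integrals remain in the classical proofs of that fact, but no representation of $T_D(t)$ had to be estimated afterwards.
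The constants in the proof of Proposition~\ref{prop:reduction} do not depend on $D$, so one decay estimate holds for all the perturbations allowed in either theorem.
On the other hand, the constant $L$ is not explicit, and a numerical stability margin would require a growth bound for $\mathcal{S}(t)$.
As in \cite{WY}, the input and feedback operators are assumed to be bounded.

\end{document}
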